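# Fixed versus Free Switching Times in Under-Approximations of Reachable Sets for Linear Uncertain Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how many steps a single time grid needs in order to match $d$ steps that are placed anew for every target direction. We consider final-time reachable sets of linear time-varying (LTV) systems with integrable matrices and convex compact initial and input sets, under-approximated by means of piecewise constant inputs. Suppose that every linear functional of the final state is maximized by an input with at most $d$ constant pieces. If the input set is a zonotope, we show that there exists one system-dependent grid with $O(d/(\varepsilon\log(\mathrm e/\varepsilon)))$ steps that gives relative error $\varepsilon$. For an arbitrary input set in $\mathbb R^m$, $O(d\log(2m)/\varepsilon)$ steps suffice. The constants are absolute. When the state dimension is unrestricted, the factors multiplying $d$ have optimal order, the second one for $m\ge3$. We also treat inputs that are only nearly maximizing, where a factor logarithmic in the state dimension necessarily appears.

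## 1 Introduction

Under-approximations of reachable sets certify that states can actually be attained, which is what falsification and control synthesis require. A direct way to obtain them is to hold the input constant on the cells of a time grid. Serry [13] proved that, for LTV systems, the resulting sets converge on uniform grids under integrability assumptions alone. Rates are available under stronger assumptions. Examples are the second-order approximations of Veliov [18] for sufficiently regular data and the first-order zonotopic under-approximations of Serry and Liu [14] for time-invariant systems. The constants in these rates depend on the system matrices and on the horizon.

Non-uniform grids have also been studied. In [11], the discretization of an Euler scheme for reachable sets is adapted using an a priori error bound. In [1, 2], asymptotically optimal sampling densities are found for a single optimal control problem. A reachable set, however, encodes one optimal control problem for each direction, and a single grid has to serve all of them.

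Often each of these problems is solved by an input with few switches (see, e.g., [3, 16]). This can happen even when the system matrices are merely integrable. The switching times move with the direction, so a fixed grid misses most of them. We ask what it costs to fix them. To our knowledge, this question has not been considered before. If $d$ pieces suffice in every direction, an elementary argument with an Auerbach basis gives relative error $\varepsilon$ with $O(nd/\varepsilon)$ steps, where $n$ is the state dimension.

The contribution of this note is as follows. First, we show that the state dimension can be removed from this bound. We also determine the optimal dimension-free factor multiplying $d$. Its order is $1/(\varepsilon\log(\mathrm e/\varepsilon))$ for zonotopic input sets, and $\log(2m)/\varepsilon$ for general input sets in $\mathbb R^m$, $m\ge3$. Second, we prove an inequality between fixed-grid and free-grid errors that holds for every system, with no assumption on switches. For a single input, the under-approximations of the input's contribution are zonotopes with one generator per step. The best general bound on generators that is linear in $n$ is the $O(n/\varepsilon^2)$ of Reis and Rothvoss [10]. For single-input systems with $d=O(n)$ we obtain $O(n/(\varepsilon\log(\mathrm e/\varepsilon)))$.

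The proofs borrow several known ideas. Counting the sign changes of a random linear combination is Crofton's method. Cauchy coefficients are a standard tool for $\ell_1$ norms [7, 15], and the signs of Cauchy projections were studied in [8]. We also use the minimax principle, followed by a rounding of the type used for stabbing problems [6].

Section 2 fixes notation and Section 3 formulates the problem. Section 4 states the results and proves the upper bounds. Section 5 gives the examples that prove optimality, and an application to switched systems.

## 2 Preliminaries

The symbols $c$ and $C$ denote positive absolute constants, $\log$ is the natural logarithm, and $\mathbf e_j$ are the standard basis vectors. Positive and negative parts $x^{\pm}$ are taken componentwise. The support function of a compact set $S$ is $h_S(\ell)=\max_{x\in S}\langle\ell,x\rangle$.

An origin-symmetric convex compact set $Z$ is a *zonoid* if $h_Z(y)=\int|\langle y,v\rangle|\,d\nu(v)$ for some finite Borel measure $\nu$ on the unit sphere. For convex compact $U\subseteq\mathbb R^m$, the set $U-U$ is a zonoid whenever $U$ is a zonotope or $m\le2$ [12, Section 3.5].

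A *grid* $P$ is a finite set of nodes in $[0,T]$ that contains $0$ and $T$. Its *cells* are the intervals between consecutive nodes. The set $\mathcal P_N$ of grids with at most $N$ cells is parametrized by the compact simplex $0\le t_1\le\dots\le t_{N-1}\le T$.

We use two classical facts about an $r$-dimensional normed space [19]. By Auerbach's lemma, it has a basis of unit vectors in which every unit vector has coordinates in $[-1,1]$. By John's theorem, it has a Euclidean norm lying between the given norm and $\sqrt r$ times that norm. We apply both facts to seminorms by passing to the quotient.

Throughout, $\xi_0,\xi_1,\dots$ are independent standard Cauchy variables. Thus $\sum_jx_j\xi_j$ has the law of $\|x\|_1\xi_0$, and $s\,\mathbb P(|\xi_0|>s)$ is at most $2/\pi$ and tends to $2/\pi$ as $s\to\infty$. Computing the density of the ratio gives
$$q(\theta):=\mathbb P(|\xi_1|<\theta|\xi_0|)=\frac4{\pi^2}\int_0^\theta\frac{\log(1/s)}{1-s^2}\,ds .$$
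Since also $q(1)=1/2$, it follows that
$$\frac4{\pi^2}\,\theta\log\frac{\mathrm e}\theta\le q(\theta)\le\theta\log\frac{\mathrm e}\theta,\qquad 0<\theta\le1. \tag{1}$$

## 3 Problem Formulation

### 3.1 System Description

We study the system
$$\dot x=A(t)x+B(t)u(t),\qquad x(0)\in X_0\subseteq\mathbb R^n,\quad u(t)\in U\subseteq\mathbb R^m,$$
on $[0,T]$, with measurable inputs. Let $\phi$ be its transition matrix and put $\psi(s)=\phi(T,s)B(s)$. The reachable set at time $T$ is
$$\mathcal R=\phi(T,0)X_0+\mathcal Q,\qquad \mathcal Q=\int_0^T\psi(s)U\,ds .$$
Inputs that are constant on the cells of a grid $P$ reach the set
$$\Lambda(P)=\phi(T,0)X_0+\sum_{I\text{ cell of }P}\Big(\int_I\psi(s)\,ds\Big)U\subseteq\mathcal R .$$
For the uniform grid with $N$ cells, this is the set $\Lambda_N^N$ of [13].

### 3.2 Assumptions

The following assumptions are in force throughout.

1. $0<T<\infty$, and $A(\cdot)$ and $B(\cdot)$ are integrable.
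2. $X_0$ and $U$ are non-empty convex compact sets.

Then $\mathcal Q$ is convex and compact, with $h_{\mathcal Q}(\ell)=\int_0^Th_U(\psi(s)^\top\ell)\,ds$.

### 3.3 Problem Statement

The **relative error** of a convex compact set $S\subseteq\mathcal R$ is
$$\operatorname{err}(S)=\inf\{\varepsilon\ge0:\ \mathcal R\subseteq S+\varepsilon(\mathcal Q-\mathcal Q)\}.$$
If $\operatorname{err}(S)\le\varepsilon$, then the Hausdorff distance between $S$ and $\mathcal R$ is at most $\varepsilon\operatorname{diam}\mathcal Q$, in every norm. If moreover $X_0=\{0\}$, $U=-U$ and $\varepsilon\le1/2$, then $(1-2\varepsilon)\mathcal R\subseteq S$.

Define the **fixed-grid error** and the **free-grid error** by
$$E_N=\min_{P\in\mathcal P_N}\operatorname{err}\Lambda(P),\qquad F_d=\operatorname{err}\Big(\operatorname{conv}\bigcup_{P\in\mathcal P_d}\Lambda(P)\Big).$$
Clearly $F_N\le E_N$. The condition $F_d=0$ says that every linear functional of $x(T)$ is maximized by some input with at most $d$ constant pieces. The problem is to bound $E_N$ in terms of $F_d$ and $d/N$, as sharply as possible and uniformly in $A$, $B$ and $T$.

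## 4 Under-Approximations

### 4.1 Proposed Method

We first express the errors in terms of switching functions. Put $f_\ell=\psi^\top\ell$, and let $V=\{f_\ell:\ell\in\mathbb R^n\}$, which is a linear space. Define the seminorm $|y|_U=h_U(y)+h_U(-y)$ on $\mathbb R^m$. For $f\in V$ and an interval $I$, let
$$\|f\|_I=\int_I|f|_U,\qquad \delta_I(f)=\|f\|_I-\Big|\int_If\Big|_U,\qquad \delta_P(f)=\sum_{I\text{ cell of }P}\delta_I(f),$$
and write $\|f\|=\|f\|_{[0,T]}$. The *defect* $\delta_I(f)$ is non-negative, absolutely homogeneous in $f$, and continuous in the endpoints of $I$. By the triangle inequality,
$$\sum_k\delta_{I_k}(f)\le\delta_I(f)\quad\text{for non-overlapping intervals }I_k\subseteq I. \tag{2}$$

Let $\operatorname{gap}_P(\ell)=h_{\mathcal R}(\ell)-h_{\Lambda(P)}(\ell)\ge0$. Then
$$\delta_P(f_\ell)=\operatorname{gap}_P(\ell)+\operatorname{gap}_P(-\ell),\qquad \|f_\ell\|=h_{\mathcal Q-\mathcal Q}(\ell), \tag{3}$$
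and the two gaps are equal if $U=-U$. We have $\operatorname{err}\Lambda(P)\le\varepsilon$ exactly when $\operatorname{gap}_P(\ell)\le\varepsilon\|f_\ell\|$ for all $\ell$. Likewise, $F_d\le\varepsilon$ exactly when each $\ell$ satisfies this inequality for some $P\in\mathcal P_d$.

The grid is chosen in two stages. We find a *random* grid whose expected defect is small in every direction, and we then place nodes at the quantiles of its mean node distribution.

Informally, the random grid exists because $V$ is linear. If it did not exist, a weighted family of switching functions would have a substantial total defect on each of many intervals. A heavy-tailed random combination of these functions would then be a single switching function with too many switches.

### 4.2 Main Results

The first theorem treats systems with a bounded number of switches, and the second treats all systems. The third shows that the bounds are sharp.

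**Theorem 1 (One Grid for All Directions).** *Suppose $F_d=0$, and let $0<\varepsilon\le1$. There is a grid $P$ with $\operatorname{err}\Lambda(P)\le\varepsilon$ whose number of cells is at most*

*(a) $\displaystyle 1+\frac{320\,(d-1)}{\varepsilon\log(\mathrm e/\varepsilon)}$, if $U-U$ is a zonoid;*

*(b) $\displaystyle \frac{C\,d\log(2m)}{\varepsilon}$, for arbitrary $U$.*

**Theorem 2 (Fixed-Grid and Free-Grid Errors).** *Let $\rho\ge2$ and $L(s)=1+\log s/\log\rho$. For all positive integers $N$ and $d$,*
$$E_N\le C\Big(L(n)\,F_d+\rho\,L(m)\,\frac dN\Big).$$
*In particular, $E_N\le C\big(F_d\log(2n)+(d/N)\log(2m)\big)$.*

**Theorem 3 (Optimality).** *Let $0<\varepsilon\le1/17$.*

*(a) There are a single-input system and an integer $d$ with $F_d=0$ such that every grid with $\operatorname{err}\Lambda(P)\le\varepsilon$ has at least $c\,d/(\varepsilon\log(\mathrm e/\varepsilon))$ cells.*

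*(b) For every $m\ge3$, there are a system with a polytope $U\subseteq\mathbb R^m$ and an integer $d$ with $F_d=0$ such that every grid with $\operatorname{err}\Lambda(P)\le\varepsilon$ has at least $c\,d\log(2m)/\varepsilon$ cells.*

*(c) Let $n\ge C$ and $\beta\ge2$. If $E_N\le\alpha F_d+\beta d/N$ for all $N$, $d$ and all single-input systems of dimension $n$, then $\alpha\ge c\log n/\log\beta$.*

In (a) and (b), both $n$ and $d$ depend on $\varepsilon$ and $m$. These parts therefore do not concern the rate of convergence for one fixed system. Part (c) shows that, for $m=1$ and large $n$, the factor $L(n)$ in Theorem 2 has the right order for all $2\le\rho\le n$.

Theorem 3 is proved in Section 5.1. The proofs of Theorems 1 and 2 rest on three lemmas.

**Lemma 4.** *Let $f\in V$. From any finite family of non-overlapping intervals one can delete at most $2d-2$ so that the remaining ones satisfy $\sum_I\delta_I(f)\le2F_d\|f\|$. In particular, for every grid $P$ and every $\tau>0$,*
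$$\sum_{I\text{ cell of }P}\min\{\delta_I(f),\tau\}\le2F_d\|f\|+2d\tau. \tag{4}$$

*Proof.* Write $f=f_\ell$. For each of $\ell$ and $-\ell$, take a grid in $\mathcal P_d$ whose gap in that direction is at most $F_d\|f\|$. The union $P'$ of these grids has at most $2d-2$ interior nodes. Refinement does not increase gaps, so $\delta_{P'}(f)\le2F_d\|f\|$ by (3). Delete the intervals that have a node of $P'$ in their interior, and apply (2). ∎

**Lemma 5.** *Let $K\ge1$ be an integer and $\eta\ge0$. Suppose that, for every finite family $f_1,\dots,f_M\in V$ with $\|f_j\|=1$ and every probability vector $(p_j)$, some $P\in\mathcal P_K$ satisfies $\sum_jp_j\delta_P(f_j)\le\eta$. Then $E_{2K-1}\le2\eta$.*

*Proof.* Fix such a family. The convex hull of $\{(\delta_P(f_j))_j:P\in\mathcal P_K\}$ is compact. It meets $(-\infty,\eta]^M$, since otherwise strict separation would give a probability vector violating the hypothesis. Hence there is a random grid $\mathbf P\in\mathcal P_K$, taking finitely many values, with $\mathbb E\,\delta_{\mathbf P}(f_j)\le\eta$ for all $j$.

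Let $\lambda(S)$ be the expected number of interior nodes of $\mathbf P$ in $S$, so that $\lambda([0,T])\le K-1$. Let $P^*$ consist of $0$, $T$ and the points
$$\min\{t:\lambda([0,t])\ge i/2\},\qquad i=1,\dots,\lfloor2\lambda([0,T])\rfloor. \tag{5}$$
Then $P^*\in\mathcal P_{2K-1}$, and the interior of each cell of $P^*$ has $\lambda$-measure at most $1/2$. Each such cell therefore lies within a single cell of $\mathbf P$ with probability at least $1/2$. By (2),
$$\tfrac12\,\delta_{P^*}(f_j)\le\mathbb E\,\delta_{\mathbf P}(f_j)\le\eta\qquad\text{for all }j.$$

Thus the closed sets $\{P\in\mathcal P_{2K-1}:\delta_P(f)\le2\eta\}$, where $f\in V$ and $\|f\|=1$, have the finite intersection property. By compactness they have a common point, and (3) completes the proof. ∎

**Lemma 6.** *Let $U-U$ be a zonoid and $0<\theta\le1/2$. Suppose that $g_1,\dots,g_M\in V$ and an interval $I$ satisfy*
$$\sum_j\delta_I(g_j)\ge2\theta\sum_j\|g_j\|_I>0 .$$
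*Then $G=\sum_j\xi_jg_j$ satisfies $\mathbb P(\delta_I(G)>0)\ge q(\theta)/2$.*

*Proof.* We have $|y|_U=\int|\langle y,v\rangle|\,d\nu(v)$. Hence $\delta_I(g)=\int\delta^v(g)\,d\nu(v)$, where
$$\delta^v(g)=\int_I|\langle g,v\rangle|-\Big|\int_I\langle g,v\rangle\Big|$$
is non-negative and continuous in $v$. By averaging, there is a $v$ in the support of $\nu$ such that the scalar functions $\chi_j=\langle g_j,v\rangle$ satisfy
$$\sum_j\delta^v(g_j)\ge2\theta\sum_j\int_I|\chi_j|>0 .$$
By continuity, $\delta^v(G)>0$ implies $\delta_I(G)>0$. It therefore suffices to estimate the probability that $\chi=\sum_j\xi_j\chi_j$ takes both signs on subsets of $I$ of positive measure.

The $\xi_j$ are symmetric, so we may assume that $y_j:=\int_I\chi_j\ge0$. Then $\delta^v(g_j)=2\int_I\chi_j^-$. Averaging again, we find a common Lebesgue point $t$ of the $\chi_j$, interior to $I$, at which $x=(\chi_j(t))_j$ satisfies
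$$\|x^-\|_1\ge\theta\|x\|_1>0 .$$
If $y=0$, then $\int_I\chi=0$ while $\chi(t)\ne0$ almost surely, and we are done. Otherwise, it suffices to estimate the probability that $\chi(t)=\langle\xi,x\rangle$ and $\int_I\chi=\langle\xi,y\rangle$ have opposite signs.

Write $\xi=SZ$, where $Z$ and $Z'$ are independent standard Gaussian vectors and $S=\operatorname{diag}(1/|Z_j'|)$. Given $S$, the probability of opposite signs is $\angle(Sx,Sy)/\pi$. Since $Sy\ge0$, the cosine of this angle is at most $\|Sx^+\|_2/\|Sx\|_2$. The conditional probability is thus at least
$$\frac1\pi\arctan\frac{\|Sx^-\|_2}{\|Sx^+\|_2}=\frac12\,\mathbb P\big(|\langle\xi,x^-\rangle|>|\langle\xi,x^+\rangle|\ \big|\ S\big),$$
with $\arctan\infty=\pi/2$. The equality holds because $x^+$ and $x^-$ have disjoint supports. Without conditioning, $\langle\xi,x^\pm\rangle$ are independent Cauchy variables with scales $\|x^\pm\|_1$. Since $\|x^-\|_1\ge\theta\|x^+\|_1$, taking expectations gives the bound $q(\theta)/2$. ∎

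*Proof of Theorem 1.* Part (b) is the case $F_d=0$, $\rho=2$ of Theorem 2, which is proved below. For part (a), put
$$\eta=\frac\varepsilon2,\qquad K=1+\Big\lfloor\frac{16\pi^2(d-1)}{\varepsilon\log(\mathrm e/\varepsilon)}\Big\rfloor .$$
As $32\pi^2<320$, it is enough to verify the hypothesis of Lemma 5. Given $(f_j)$ and $(p_j)$, let
$$\mu(I)=\sum_jp_j\|f_j\|_I,\qquad\Delta(I)=\sum_jp_j\delta_I(f_j).$$
Starting from $0$, cut off consecutive intervals with $\Delta(I)=\eta/K$ for as long as the remaining interval has $\Delta>\eta/K$. If this stops after at most $K-1$ cuts, we have the required grid.

Otherwise there are $K$ non-overlapping intervals with $\Delta(I)=\eta/K$. Since $\mu([0,T])=1$, at least $K/2$ of them have $\mu(I)\le2/K$. Lemma 6 applies to each of these, with $g_j=p_jf_j$ and $\theta=\varepsilon/8$. By (1), the expected number of intervals with $\delta_I(G)>0$ is at least
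$$\frac K4\,q(\varepsilon/8)\ge\frac{K\varepsilon\log(\mathrm e/\varepsilon)}{8\pi^2}>2d-2 .$$
Every realization of $G$ belongs to $V$, and $F_d=0$. This contradicts Lemma 4. ∎

*Proof of Theorem 2.* Put $K=\lceil N/2\rceil$, $w=2/K$ and $\tau=68L(m)w$. Fix $(f_j)$ and $(p_j)$ as in Lemma 5.

Let $(b_k)$ be an Auerbach basis of $(V,\|\cdot\|)$, which has at most $n$ elements. The non-atomic measure
$$I\mapsto\sum_jp_j\|f_j\|_I+\frac1n\sum_k\|b_k\|_I$$
has total mass at most $2$. Choose $P\in\mathcal P_K$ all of whose cells have mass at most $w$. On each cell,
$$\sum_jp_j\|f_j\|_I\le w,\qquad\text{and}\qquad\|f_j\|_I\le\sum_k\|b_k\|_I\le nw\quad\text{for all }j. \tag{6}$$
Applying (4) to each $f_j$ bounds the small defects:
$$\sum_I\ \sum_{j:\,\delta_I(f_j)\le\tau}p_j\delta_I(f_j)\le2F_d+2d\tau. \tag{7}$$

For the large defects we construct a random $G\in V$. For each $j$ and each integer $0\le i\le\log n/\log\rho$, draw a Poisson number, with mean $p_j\rho^i$, of *terms* $\pm\rho^{-i}f_j$. All counts and signs are independent, and the signs are fair. Let $G$ be the sum of all terms. Then $\mathbb E\|G\|\le L(n)$, so (4) gives
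$$\sum_I\mathbb E\min\{\delta_I(G),\rho\tau\}\le2L(n)F_d+2d\rho\tau. \tag{8}$$

Fix a cell $I$. Call the pair $(i,j)$, and its terms, *marked* if
$$\tau<\rho^{-i}\delta_I(f_j)\le\rho\tau .$$
By the second inequality in (6), every $j$ with $\delta_I(f_j)>\tau$ occurs in exactly one marked pair. By the first, the expected number of marked terms is at most $w/\tau\le1$. Let $G'$ be the sum of the unmarked terms, which is independent of the marked ones. We claim that
$$\mathbb P\Big(\Big|\int_IG'\Big|_U\le\frac\tau2\Big)\ge\frac12. \tag{9}$$

To see this, put $z_j=|\int_If_j|_U$, so that $\sum_jp_jz_j\le w$. Call $\rho^{-i}z_j$ the *size* of a term of type $(i,j)$, and split the unmarked terms into three groups.

- *Sizes above $12w$.* Summing a geometric series in $i$, the expected number of such terms is at most $\sum_j2p_jz_j/(12w)\le1/6$. So this group is non-empty with probability at most $1/6$.

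- *Sizes in $(w/m,12w]$.* For each $j$, at most $L(12m)\le5L(m)$ values of $i$ occur. The expected sum of the sizes is therefore at most $5L(m)w$. This sum exceeds $30L(m)w$ with probability at most $1/6$.

- *Sizes at most $w/m$.* Let $W$ be the integral over $I$ of the sum of these terms. By John's theorem and the independence of the signs,
$$\mathbb E|W|_U^2\le m\sum_jp_jz_j\sum_{i:\,\rho^{-i}z_j\le w/m}\rho^{-i}z_j\le2w^2 .$$
So $|W|_U>4w$ with probability at most $1/8$.

Since $1/6+1/6+1/8<1/2$ and $30L(m)w+4w\le\tau/2$, the claim (9) follows.

Now let $(i,j)$ be marked, and put $g=\rho^{-i}f_j$. With probability at least $p_j\rho^i/\mathrm e$, exactly one marked term is drawn and it has type $(i,j)$. In that case $G=G'\pm g$. For at least one of the two signs we have $\|G'\pm g\|_I\ge\|g\|_I$. If such a sign is drawn and the event in (9) occurs, then
$$\delta_I(G)\ge\delta_I(g)-\tau/2\ge\delta_I(g)/2 .$$
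These events are disjoint for different marked pairs, and $\delta_I(g)\le\rho\tau$. Therefore
$$\mathbb E\min\{\delta_I(G),\rho\tau\}\ge\frac1{8\mathrm e}\sum_{j:\,\delta_I(f_j)>\tau}p_j\delta_I(f_j).$$
Summing over the cells and using (7) and (8), we obtain
$$\sum_jp_j\delta_P(f_j)\le46\big(L(n)F_d+d\rho\tau\big).$$
Since $2K-1\le N$ and $\tau\le272L(m)/N$, Lemma 5 completes the proof. ∎

### 4.3 Implementation

Once a grid is known, $\Lambda(P)$ is computed by the recursion of [13] with unequal steps. Theorems 1 and 2 are existence results. We do not claim an efficient algorithm that handles all directions at once, nor an error bound for reachable tubes.

For finitely many directions and candidate nodes, Lemma 5 is constructive. Grids are then paths from $0$ to $T$ in an acyclic graph, and random grids correspond to unit flows. The expected defects and the expected number of cells are linear in the flow. A linear program thus finds the best random grid with a given expected number of cells. The rounding (5) at most doubles both the defects and the number of cells.

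## 5 Examples

### 5.1 Academic Examples

The examples below prove Theorem 3. All of them have $A=0$, $X_0=\{0\}$, $U=-U$ and piecewise constant $B$. We specify $B$ through $f_\ell(t)=B(t)^\top\ell$.

We use the following weak law of large numbers. If $Z_j\ge0$ are independent and identically distributed, and $s\,\mathbb P(Z_1>s)\to\kappa\in(0,\infty)$ as $s\to\infty$, then
$$\frac1{n\log n}\sum_{j=1}^nZ_j\to\kappa\quad\text{in probability}. \tag{10}$$
It follows by truncating at $n\log n$ and applying Chebyshev's inequality (see [4, Section 2.2] or [5, Section VII.7]).

*Proof of Theorem 3(a) and (b).* Let $\gamma=17\varepsilon$. Put $r=1$ in case (a) and $r=m-1$ in case (b). For a matrix $Y$ with rows $Y_0,\dots,Y_r\in\mathbb R^{1\times n}$, define
$$a_Y(\ell)=\frac1r\sum_{k=1}^r|Y_k\ell|,\qquad o_Y(\ell)=\gamma|Y_0\ell| .$$
Call $Y$ *good* if
$$\sum_{j=1}^n\big(a_Y(\mathbf e_j)+o_Y(\mathbf e_j)\big)\le2n\log n,\qquad\sum_{j=1}^n\big(o_Y(\mathbf e_j)-a_Y(\mathbf e_j)\big)^+\ge\frac\gamma2\,n\log n .$$

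Let $Y$ have independent standard Cauchy entries. Applying (10) row by row, the first sum divided by $n\log n$ tends to $2(1+\gamma)/\pi<2$. By dominated convergence, (10) applies to the second sum with $\kappa=2\gamma/\pi>\gamma/2$. We can therefore fix $n$ such that $Y$ is good with probability at least $1/2$.

For every $\ell\ne0$, the event $o_Y(\ell)>a_Y(\ell)$ has the same probability,
$$\omega=\mathbb P\Big(\gamma|\xi_0|>\frac1r\sum_{k=1}^r|\xi_k|\Big)>0 .$$
Conditionally on $Y$ being good, its probability is at most $2\omega$. Each of these events is a union of two intersections of $2^r$ half-spaces, so they form a class of finite VC dimension. On such a class, empirical frequencies converge uniformly to probabilities [17]. Hence there are good matrices $Y^1,\dots,Y^J$ such that, for every $\ell$, at most $3\omega J$ of them satisfy $o_Y(\ell)>a_Y(\ell)$.

Let $T=J$ and $K=\lceil1/\omega\rceil$. Divide $[0,T]$ into $KJ$ *periods* of length $1/K$. Let $\sigma$ equal $1$ on the first half of each period and $-1$ on the second half. On the $i$-th unit interval, set $Y=Y^i$ and define the system as follows.

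- In case (a), $f_\ell=Y_1\ell+\gamma\sigma Y_0\ell$ and $U=[-1/2,1/2]$.
- In case (b), $f_\ell=(\gamma\sigma Y_0\ell,Y_1\ell,\dots,Y_r\ell)$, and $U$ is the symmetric polytope with $|y|_U=\max\{|y_0|,\frac1r\sum_{k=1}^r|y_k|\}$.

In both cases, each period $I$ of this unit interval satisfies
$$\|f_\ell\|_I=\frac{\max\{a_Y(\ell),o_Y(\ell)\}}K,\qquad\delta_I(f_\ell)=\frac{(o_Y(\ell)-a_Y(\ell))^+}K. \tag{11}$$
The whole unit interval has zero defect when $o_Y(\ell)\le a_Y(\ell)$, and half-periods always have zero defect. Thus every $\ell$ has a grid with zero defect and at most $J+6\omega KJ\le7\omega KJ$ cells. In other words, $F_d=0$ for $d=\lfloor7\omega KJ\rfloor$.

A grid $P$ with at most $KJ/2$ cells leaves at least $KJ/2$ periods uncut. By (2), (11) and goodness,
$$\sum_j\delta_P(f_{\mathbf e_j})\ge\frac\gamma4Jn\log n,\qquad\sum_j\|f_{\mathbf e_j}\|\le2Jn\log n .$$
By (3), $\operatorname{err}\Lambda(P)\ge\gamma/16>\varepsilon$. Error at most $\varepsilon$ therefore requires more than $KJ/2\ge d/(14\omega)$ cells.

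It remains to bound $\omega$. In case (a), $\omega=q(\gamma)\le17\varepsilon\log(\mathrm e/\varepsilon)$ by (1).

In case (b), let $\varphi(s)=\mathbb E\,\mathrm e^{-s|\xi_0|}$. The Cauchy tail bound gives
$$\omega\le\gamma r\,\mathbb E\Big(\sum_{k=1}^r|\xi_k|\Big)^{-1}=\gamma r\int_0^\infty\varphi(s)^r\,ds .$$
The function $\varphi$ is decreasing, and $\varphi(s)\le2/(\pi s)$. Since $1-\mathrm e^{-z}\ge z/2$ on $[0,1]$, we also have $1-\varphi(s)\ge\frac s{2\pi}\log(1+s^{-2})$. Splitting the integral at $r^{-1/2}$ and $1$, and using $r\ge2$, we get
$$\int_0^\infty\varphi(s)^r\,ds\le\frac{2\pi}{r\log r}+\exp\Big(-\frac{\sqrt r\log r}{2\pi}\Big)+\Big(\frac2\pi\Big)^r\le\frac C{r\log r}.$$
Hence $\omega\le C\varepsilon/\log(2m)$, as required. ∎

*Proof of Theorem 3(c).* Now call a row vector $Y$ *good* if $\frac12n\log n\le\|Y\|_1\le n\log n$. By (10), a standard Cauchy row is good with probability at least $1/2$ once $n\ge C$.

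Put $\tau=(1280\beta)^2$ and $\kappa=1+\log\tau$. Then $\mathbb E\min\{|\xi_0|,\tau\}\le\kappa$. For $\|\ell\|_1=1$, the expectation of $\min\{|Y\ell|,\tau\}$ conditional on goodness is therefore at most $2\kappa$. For good $Y$, these functions of $\ell$ are uniformly Lipschitz. The law of large numbers on a finite net thus gives, for all large $J$, good rows $Y^1,\dots,Y^J$ with
$$\sum_{i=1}^J\min\{|Y^i\ell|,\tau\}\le3\kappa J\qquad\text{whenever }\|\ell\|_1=1. \tag{12}$$
Take $J$ even and so large that $n+1\le\kappa J/\tau$.

Let $T=J+n$ and $U=[-1/2,1/2]$, and let $\sigma$ be the square wave above with period $1$. On the $i$-th unit interval, $i\le J$, put $f_\ell=\sigma Y^i\ell$. On the $(J+j)$-th unit interval, put $f_\ell=\ell_jJ\log n$.

Let $\|\ell\|_1=1$, so that $\|f_\ell\|\ge J\log n$. Place nodes at $0$ and at $J,\dots,J+n$. Add the endpoints and the midpoint of each unit interval $i\le J$ with $|Y^i\ell|>\tau$. By (12), this grid has at most $d=\lfloor10\kappa J/\tau\rfloor$ cells and defect at most $3\kappa J$. Hence, by (3),
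$$F_d\le\frac{3\kappa}{2\log n}.$$

On the other hand, a grid with at most $N=J/2$ cells leaves at least half of the first $J$ unit intervals uncut. It therefore satisfies
$$\sum_j\delta_P(f_{\mathbf e_j})\ge\tfrac14Jn\log n,\qquad\text{while}\qquad\sum_j\|f_{\mathbf e_j}\|\le2Jn\log n .$$
So $E_N\ge1/16$. Since $\kappa\le2\sqrt\tau$, we have $\beta d/N\le20\beta\kappa/\tau\le1/32$. The assumed inequality now gives $\alpha F_d\ge1/32$, and so
$$\alpha\ge\frac{\log n}{48\kappa}\ge\frac{c\log n}{\log\beta}.\qquad∎$$

### 5.2 Switched System

Consider the cascade
$$\dot x_1=a_1(t)x_1+b_1(t)u,\qquad\dot x_i=a_i(t)x_i+b_i(t)x_{i-1},\quad 2\le i\le n,$$
where $U$ is a compact interval, all coefficients are integrable, and $b_i\ge0$. This covers chains of compartments whose rates switch among finitely many modes according to any given measurable signal, with no dwell time.

We claim that $F_n=0$. We have $f_\ell=b_1z_1$, where $z(t)=\phi(T,t)^\top\ell$ solves the adjoint equation. The component $z_n$ does not change sign, and for $i<n$,
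$$\frac d{dt}\Big(z_i\,\mathrm e^{\int_0^ta_i}\Big)=-b_{i+1}z_{i+1}\,\mathrm e^{\int_0^ta_i}\quad\text{a.e.}$$
So if $z_i$ has strictly alternating signs at $k+1$ points, then $z_{i+1}$ has strictly alternating signs at $k$ points. Thus $z_1$ changes sign at most $n-1$ times, which proves the claim.

By Theorem 1(a), for every switching signal and every horizon there is a grid with at most
$$1+\frac{320\,(n-1)}{\varepsilon\log(\mathrm e/\varepsilon)}$$
cells that gives relative error at most $\varepsilon$. This number does not depend on the size of the coefficients or on the number of mode changes, which may be infinite. When $X_0$ is a point, $\Lambda(P)$ is a zonotope with at most this many generators, and each of its points is reached by an input that is constant on the cells of $P$.
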